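Claude

*Autonomous unpublished manuscript*

UDC 519.7

# On the finite convergence and the four possible rates of classification learning

*The paper determines the possible rates of classification learning under an arbitrary assumption on non-intersecting classes, provided that the assumption is preserved when the distribution of objects is reweighted. The teacher may make random errors. There are exactly four possibilities: learning converges finitely, the best order of the error probability is $1/n$, the best order is $(\ln n)/n$, or no rate can be guaranteed. With an exact teacher, the two middle cases merge. In particular, if some algorithm makes $o(\ln n)$ mistakes, then another one makes finitely many, even with an unreliable teacher. All four possibilities occur for classes in Euclidean space under assumptions of compactness or convexity.*

**Keywords:** *finite convergence, learning on mistakes, universal learning rates, unreliable teacher, Baire category.*

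A. Novikoff [1] proved that a perceptron corrects itself only finitely many times when bounded classes are separated by a strip. V.I. Norkin [2] reached the same conclusion for disjoint compact classes and the nearest neighbor rule that stores its mistakes, a rule going back to P. Hart [3]. Each of these theorems concerns one assumption and one algorithm. They raise two general questions. How slowly can mistakes accumulate when they do not stop? What changes when the teacher errs?

The closest general result is the trichotomy of O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff [4]. For an exact teacher and the family of all distributions realizable by a measurable concept class, the best rate is exponential, $1/n$, or arbitrarily slow. The lower bounds there, as in [5], hold for infinitely many $n$. Versions for many classes and for unrestricted noise are given in [6, 7], and the rates of empirical risk minimization are classified in [8]. Criteria for making finitely many mistakes are obtained in [9, 10]. For bounded noise, a logarithmic factor is known in minimax bounds, where the distribution may change with $n$ [11, 12].

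The present paper goes beyond [4] in three respects. First, it treats a teacher with bounded noise and shows that exactly one new rate appears. To our knowledge, this is new even for concept classes. Second, it needs no concept class, so it covers assumptions such as compactness of the classes or existence of a density. Third, its lower bound of order $1/n$ holds for all $n$ on one distribution. The result is summarized in the table.

| Type | Error, exact teacher | Error, unreliable teacher | Example (objects have a density) |
|---|---|---|---|
| 1 | exponential | nearly exponential | disjoint compacts |
| 2 | $1/n$ | $1/n$ | two convex classes on the line |
| 3 | $1/n$ | $(\ln n)/n$ | two convex classes in the plane |
| 4 | arbitrarily slow | arbitrarily slow | a convex class and an arbitrary class in the plane |

In place of the infinite games of [4], the proof accelerates an arbitrary given learner, in the spirit of boosting [13]. From [4] we borrow voting over blocks and the use of forbidden label patterns with the predictor of [14]. We also use the category argument of the uniform boundedness principle, the counting argument of sample compression [15], estimation on a net under a local entropy bound [12, 16], and standard penalized selection.

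Let $\mathcal X$ be a separable metric space, $\mathcal Y=\{1,\dots,N\}$ with $2\le N<\infty$, and $Z=\mathcal X\times\mathcal Y$. All maps are Borel. A *task* $P=(\mu,f)$ consists of a probability measure $\mu$ on $\mathcal X$ and a classification $f:\mathcal X\to\mathcal Y$. We identify it with the law of $(X,f(X))$, $X\sim\mu$. A *reweighting* of $P$ is a task $(\nu,f)$ with $\nu\ll\mu$.

Objects $X_1,X_2,\dots$ are drawn independently from $\mu$. A *teacher* independently reports labels $Y_t$ with laws $T(\cdot\mid X_t)$, where for some $\beta>0$
$$T(f(x)\mid x)-T(y\mid x)\ge\beta\quad\text{for all }x\text{ and all }y\ne f(x).\tag{1}$$
The teacher $T_\eta$ of level $\eta\in[0,1/N)$ reports each wrong label with probability $\eta$. The teacher $T_0$ is *exact*.

A *learner* $A$ maps a finite sample and an object to a label. For $S_n=((X_t,Y_t))_{t\le n}$, put
$$r_n=r_n(A,P,T)=\Pr\{A(S_n,X_{n+1})\ne f(X_{n+1})\}.$$
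Let $L_n$ be the number of mistakes on the first $n$ objects, also counted against $f$. Positive constants $K,c$ may depend on everything except $n$ and may change from line to line.

**Assumption 1.** *The family $\mathcal P$ of possible tasks contains all reweightings of each of its members.*

No measurability of $\mathcal P$ is required. The type of $\mathcal P$ will be determined by the following objects.

Fix a countable algebra generating the Borel sets of $\mathcal X$. A *source* is a pair $s=(w,g)$ of simple functions over this algebra, where $w$ has positive rational values and $g$ has values in $\mathcal Y$. There are countably many sources. Given $\mu$, let $P_s$ be the law of $(X,g(X))$ when the law of $X$ is proportional to $w\mu$.

A *test* with positive integer parameters $q,m$ is a function $\varphi(a;x,y)\in[0,1]$ of $a\in Z^q$, $x\in\mathcal X^k$ and $y\in\mathcal Y^k$, $1\le k\le m$. It measures how plausible the labels $y$ are for the objects $x$, given an auxiliary sample $a$. A *list* of the test is any set
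$$\Big\{y\in\mathcal Y^k:\int\varphi(a;x,y)\,\Lambda(da)>1/2\Big\},$$
where $x\in\mathcal X^k$ and $\Lambda$ is a probability measure. With $d$ denoting the Hamming distance, we distinguish three kinds of tests.

*Kind 1.* Here $m=1$ and $\sum_y\varphi(a;x,y)=1$.

*Kind 2.* There are integers $M\ge2$ and $\rho\ge N^M$, with $12M\rho\le m$, such that no list contains $M$ vectors whose pairwise distances all lie in $(2\rho,12\rho]$.

*Kind 3.* Every list with $k=m$ has fewer than $2^m$ elements.

A *rule* is a source together with a test. Its *score* is
$$v(x,y)=\int\varphi(a;x,y)\,P_s^q(da).$$
The score depends on $\mu$ but not on $f$. The rule *fits* $P$ if $v(x,f(x))\ge3/4$ for $\mu^k$-almost all $x$ and all $k\le m$, where $f$ acts coordinatewise. A *cover of kind $i$* is a countable collection of rules of kind $i$ such that each $P\in\mathcal P$ is fitted by one of them.

The score can be estimated from $n$ unlabeled objects. Split them into $\lfloor n/q\rfloor$ blocks of length $q$ and label them by $g$, obtaining samples $a^i$. Let $w_i$ be the product of the values of $w$ on block $i$. The *empirical score* is
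$$\hat v(x,y)=\sum_i w_i\varphi(a^i;x,y)\Big/\sum_i w_i.$$
For $n<q$, use one fixed sample $a$. The variables $w_i(\varphi(a^i;x,y)-v(x,y))$ are independent, bounded and centered, and the $w_i$ are bounded away from zero. Hence Hoeffding's inequality gives, uniformly in $x$,
$$\Pr\{\max_y|\hat v(x,y)-v(x,y)|>1/16\}\le Ke^{-cn}.\tag{2}$$

**Algorithm 1** (learning on mistakes with a cover of kind 1).

*Step 0 (Preparation).* Arrange the cover in a sequence in which each rule occurs infinitely often. Put $j=t=1$.

*Step 1 (Voting).* Compute the empirical score of rule $j$ from $X_1,\dots,X_{t-1}$. Assign $X_t$ to the first class with the greatest score.

*Step 2 (Productive step).* If the teacher rejects the answer, increase $j$ by one.

*Step 3 (Next object).* Increase $t$ by one and return to Step 1.

**Theorem 1.** *Let Assumption 1 hold. Define the type of $\mathcal P$ as the least $i$ for which a cover of kind $i$ exists, and as 4 if there is none. Exactly one of the following statements holds, namely the one whose number is the type. Upper bounds refer to all $P\in\mathcal P$.*

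1. *For every positive sequence $b_n=o(n)$, some learner has $r_n\le Ke^{-b_n}$ with every teacher and $r_n\le Ke^{-cn}$ with the exact teacher.*

2. *Some learner has $r_n\le K/n$ with every teacher. For every learner $A$ and every $\eta\in[0,1/N)$, some $P\in\mathcal P$ satisfies*
$$r_n(A,P,T_\eta)\ge\frac1{256\,n}\quad\text{for all }n\ge1.\tag{3}$$

3. *Some learner has $r_n\le K/n$ with the exact teacher and $r_n\le K(\ln n)/n$, $n\ge2$, with every teacher. The lower bound of statement 2 holds. Moreover, for every learner $A$ and every $\eta\in(0,1/N)$, some $P\in\mathcal P$ satisfies*
$$r_n(A,P,T_\eta)>\frac{\eta\ln n}{240\,n}\quad\text{for infinitely many }n.\tag{4}$$

4. *For every learner $A$, every $\eta\in[0,1/N)$ and every positive sequence $\varepsilon_n\to0$, some $P\in\mathcal P$ satisfies $r_n(A,P,T_\eta)>\varepsilon_n$ for infinitely many $n$.*

**Remark 1.** The learners in the upper bounds know neither $T$ nor $\beta$, while the lower bounds hold even if $\eta$ is known. No computational efficiency is claimed. The distributions realizable by a concept class in the sense of [4] satisfy Assumption 1, as do the tasks whose classification belongs to a given class.

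**Remark 2.** Reweightings with densities bounded above and below would not suffice in Assumption 1. Let $\mathcal X=\{1,2,\dots\}$, let $f$ be arbitrary, and require $\mu\{i\}\asymp i^{-\alpha}$ with a fixed $\alpha>1$. A new object is previously unseen with probability $u_n\asymp n^{1/\alpha-1}$, so memorization gives $r_n\le u_n$ with the exact teacher. For any learner, the error on unseen objects is at most $u_n$, and its mean over a uniformly random $f$ is at least $u_n/2$. By Fatou's lemma, $\limsup r_n/u_n\ge1/2$ for some $f$. Thus every exponent in $(0,1)$ would occur.

**Consequence 1.** *In type 1, some learner has $\sup_n\mathbf EL_n<\infty$ for each task and teacher. With the exact teacher, Algorithm 1 almost surely makes finitely many productive steps. In every other type, each learner has a task on which, even with the exact teacher, $\mathbf EL_n\ge(\ln n)/256$ for all $n$, and $\limsup L_n/\ln n>0$ with positive probability.*

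The first claim follows from statement 1 with $b_n=\sqrt n$. By (2) and the Borel–Cantelli lemma, a fitting rule almost surely votes wrongly only finitely often. If Algorithm 1 made infinitely many productive steps, it would reach this rule after its last wrong vote and never leave it, which is a contradiction. The last claim follows from Lemma 1 below.

**Proof.** Lemmas 1 and 2 extract rules from a learner. Lemmas 3 and 4 build learners from rules.

We first record an approximation fact. Let $Q=(\nu,f)$ be a reweighting of $P$, and suppose that a test satisfies
$$\int\varphi(a;x,f(x))\,Q^q(da)\ge7/8\quad\text{for }\mu^k\text{-almost all }x,\ k\le m.\tag{5}$$
Then this test, with a suitable source, fits $P$. To see this, choose $w$ close to $d\nu/d\mu$ in $L^1(\mu)$ and $g$ with $\nu\{g\ne f\}$ small, so that the total variation distance between $P_s$ and $Q$ is at most $1/(8q)$. Replacing $Q$ by $P_s$ changes the integral by at most $1/8$.

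**Lemma 1.** *For each learner $A$ and level $\eta$, there is a countable collection of rules of kind 1 with the following property. If none of them fits a task $P$, then some reweighting of $P$ satisfies (3) and has $\limsup L_n/\ln n>0$ with positive probability.*

*Proof.* Take a finite set $I$ of positive integers and a rational probability vector $(\pi_n)_{n\in I}$. Put $q=\max I$ and
$$\varphi(a;x,y)=\sum_{n\in I}\pi_n\Pr\{A(\tilde a_1,\dots,\tilde a_n,x)=y\},$$
where the tilde denotes corruption of the labels at level $\eta$. The collection consists of all these tests with all sources. Suppose that none of its rules fits $P=(\mu,f)$.

Fix $I$ and a reweighting $R$ of $P$. Let $e_n^R(x)$ be the probability that $A$ errs at $x$ after $n$ examples from $R$ with teacher $T_\eta$. We claim that some probability measure $\nu\ll\mu$ satisfies
$$\int e_n^R\,d\nu\ge1/16\quad\text{for all }n\in I.\tag{6}$$
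Otherwise, the convex set of vectors $(\int e_n^R\,d\nu)_{n\in I}$ misses $[1/16,\infty)^I$. The separation theorem then gives a probability vector $\pi$ with $\int\sum_n\pi_ne_n^R\,d\nu\le1/16$ for all $\nu\ll\mu$. Hence $\sum_n\pi_ne_n^R\le1/16$ almost everywhere. For a nearby rational vector this sum is at most $1/8$. That is (5) with $Q=R$, so a rule fits $P$, a contradiction.

Put $Q_0=P$. For $i\ge1$, let $R_i$ be the normalization of $\sum_{j<i}2^{-j-1}Q_j$. Take $Q_i=(\nu,f)$ from (6) with $R=R_i$ and $I=I_i=\{2^{i-1},\dots,2^i-1\}$. Then $Q=\sum_{i\ge0}2^{-i-1}Q_i$ is a reweighting of $P$.

Sample from this mixture. For $n\in I_i$, let $G_n$ be the event that the first $n$ objects come from components with numbers less than $i$, while the next object comes from $Q_i$ and is misclassified. Since $(1-2^{-i})^n\ge1/4$,
$$r_n\ge\Pr G_n\ge\frac14\cdot2^{-i-1}\cdot\frac1{16}\ge\frac1{256\,n}.$$

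The events $G_n$, $n\in I_i$, are disjoint, so their union has probability at least $1/256$. Let $D_i$ count how many of the first $i$ such unions occur. Then $D_i\le i$ and $\mathbf ED_i\ge i/256$. Fatou's lemma gives $\mathbf E\limsup D_i/i\ge1/256$. Finally, $L_{2^i}\ge D_i$. ∎

**Lemma 2.** *For each learner $A$ and level $\eta$, there is a countable collection of rules with the following property. Let $0\le\varepsilon_n\to0$, and suppose that each reweighting $Q$ of a task $P$ has $r_n(A,Q,T_\eta)\le\varepsilon_n$ for all sufficiently large $n$. Then a rule of kind 3 from the collection fits $P$. If $\eta>0$ and $\varepsilon_n=\eta\ln n/(240n)$, then a rule of kind 2 from the collection fits $P$.*

*Proof.* The reweightings of $P$ form a complete metric space under total variation, and each $r_n$ is continuous on it. This space is the union over $n_0$ of the closed sets on which $r_n\le\varepsilon_n$ for all $n\ge n_0$. By Baire's theorem, one of these sets contains a ball. So there are $n_0$, a reweighting $Q_0$ and a rational $\delta\in(0,1)$ such that
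$$r_n(A,(1-\delta)Q_0+\delta Q,T_\eta)\le\varepsilon_n\tag{7}$$
for all $n\ge n_0$ and all reweightings $Q$ of $P$.

*The tests.* Take positive integers $n,m,\rho$. Given $a\in Z^n$, $x\in\mathcal X^k$ and $y\in\mathcal Y^k$ with $k\le m$, form a random sample $S$ as follows. Draw independent indices $J_1,\dots,J_n\in\{0,\dots,k\}$, each nonzero value having probability $\delta/m$. The $t$-th example is $a_t$ if $J_t=0$, and $(x_i,y_i)$ if $J_t=i\ge1$. Then corrupt all labels independently at level $\eta$. Put
$$u=(A(S,x_1),\dots,A(S,x_k)),\qquad\varphi(a;x,y)=\Pr\{d(u,y)\le\rho\}.$$
The collection consists of these tests, for all $n,m,\rho$ and rational $\delta$, with all sources.

*Fitting.* Let $n\ge n_0$ and $\varepsilon=\varepsilon_n$. Let $H(x)=\mathbf E\,d(u,f(x))$, where $a\sim Q_0^n$ and $y=f(x)$. We show that
$$H(x)\le m\varepsilon/\delta+n^2\quad\text{for }\mu^k\text{-almost all }x.\tag{8}$$
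Take sets $B_1,\dots,B_k$ of positive measure, and put $\mu_i=\mu(\cdot\mid B_i)$ and $P_i=(\mu_i,f)$. Draw $x_i\sim\mu_i$ independently. Form a second sample $S'$ in the same way as $S$, but with a fresh draw from $P_i$ each time $J_t=i\ge1$. Let $x_i'\sim\mu_i$ also be fresh.

The sample $S'$ consists of independent corrupted examples from
$$(1-k\delta/m)Q_0+(\delta/m)\sum_{i\le k}P_i.$$
This task has the form required in (7). Therefore
$$\sum_{i\le k}\Pr\{A(S',x_i')\ne f(x_i')\}\le m\varepsilon/\delta.$$
Conditionally on any index sequence whose nonzero terms are distinct and different from $i$, the pairs $(S,x_i)$ and $(S',x_i')$ have the same law. The other index sequences have total probability at most $\binom n2/m+n/m\le n^2/m$. Summing over $i$, we find that the average of $H$ over $B_1\times\dots\times B_k$ is at most $m\varepsilon/\delta+n^2$.

Thus $m\varepsilon/\delta+n^2-H$ has a nonnegative integral over every rectangle, and hence over every finite disjoint union of rectangles. By the monotone class theorem, the same holds for every Borel set. This proves (8). By Markov's inequality, (5) holds with $Q=Q_0$ whenever
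$$\rho\ge8(m\varepsilon/\delta+n^2).\tag{9}$$
It remains to satisfy (9) with a test of the required kind.

*Kind 3.* Choose $\theta=\theta(N)>0$ so that Hamming balls of radius $\theta m$ in $\mathcal Y^m$ have at most $2^{m/2}$ elements. Fix $n\ge n_0$ with $\varepsilon\le\theta\delta/16$, and put $\rho=\lfloor\theta m\rfloor$. Then (9) holds for large $m$.

For fixed $a$ and $x\in\mathcal X^m$, the sample $S$ lies in a set of at most $(N(m+1))^n$ samples that does not depend on $y$. Hence, for large $m$,
$$\sum_y\varphi(a;x,y)\le(N(m+1))^n\,2^{m/2}\le2^{m-1}.$$
This inequality survives integration over $a$, so every list with $k=m$ has fewer than $2^m$ elements.

*Kind 2.* Now $\varepsilon=\eta\ln n/(240n)$. Put $M=\lceil4\sqrt n\rceil$, and fix $n\ge\max(n_0,2)$ so large that $120M\varepsilon\le\delta$. Put $\rho=\lfloor10m\varepsilon/\delta\rfloor$. Then $12M\rho\le m$. For large $m$, both (9) and $\rho\ge N^M$ hold.

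Suppose that the list for some $x$ and $\Lambda$ contains $y^1,\dots,y^M$ with pairwise distances in $(2\rho,12\rho]$. Let $\mathbf P_i$ be the joint law of $a\sim\Lambda$, the indices $J_t$ and the corrupted labels, when $y=y^i$. The vector $u$ is the same function of these variables for every $i$. The events $E_i=\{d(u,y^i)\le\rho\}$ are disjoint, and $\mathbf P_i(E_i)>1/2$.

An index $J_t$ hits a coordinate where $y^i$ and $y^1$ differ with probability at most $12\rho\delta/m\le120\varepsilon$. Given such a hit, the likelihood ratio of the reported label has second moment at most $1/\eta$, because each label has probability at least $\eta$. Otherwise the ratio is 1. Consequently,
$$\int(d\mathbf P_i/d\mathbf P_1)^2\,d\mathbf P_1\le(1+120\varepsilon/\eta)^n\le\sqrt n.$$
The Cauchy–Schwarz inequality gives $1/4<\sqrt n\,\mathbf P_1(E_i)$. Summing over $i$ yields $M<4\sqrt n$, a contradiction. ∎

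The upper bounds use one consequence of (1). Put $\lambda=\beta/2$ and $\kappa=\beta^2/4$. For a guess $y\ne f(x)$ and a label $Y\sim T(\cdot\mid x)$, the variable $\xi=\mathbf 1\{y\ne Y\}-\mathbf 1\{f(x)\ne Y\}$ satisfies $|\xi|\le1$ and $\mathbf E\xi\ge\beta$. Hence
$$\mathbf Ee^{-\lambda\xi}\le1-\lambda\beta+\lambda^2=1-\kappa.\tag{10}$$
For a classifier $h$, let $W(h)$ be its number of disagreements with the teacher on $n$ fresh examples, minus the same number for $f$. Then
$$\mathbf Ee^{-\lambda W(h)}\le e^{-\kappa n\mu\{h\ne f\}},\qquad\beta n\mu\{h\ne f\}\le\mathbf EW(h)\le n\mu\{h\ne f\}.\tag{11}$$
All ties below are broken in a fixed order.

**Lemma 3.** *A cover of kind 1 implies statement 1.*

*Proof.* Enumerate the rules. Choose $1\le p_n=o(n)$ with $p_n/(1+b_{2n}+b_{2n+1})\to\infty$. Given $2n$ or $2n+1$ examples, compute the empirical scores $\hat v_j$ from the first $n$ objects. Let $h_j(x)$ maximize $\hat v_j(x,\cdot)$.

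Use the next $n$ examples for checking. Admit an index $j\le n$ if $\max_y\hat v_j(x,y)\ge11/16$ at every checking object. Choose the admitted index that minimizes the number of disagreements of $h_j$ with the teacher plus $jp_n$, and classify by $h_j$. If no index is admitted, answer 1.

Let rule $j^*$ fit $P$. Divide the indices $j<j^*$ into three groups:

- (a) the set $\{x:\max_yv_j(x,y)<5/8\}$ has positive measure;
- (b) this set is null, and the maximizer $f_j$ of $v_j$ differs from $f$ with positive probability;
- (c) this set is null, and $f_j=f$ almost everywhere.

By (2), (11) and Hoeffding's inequality, the following hold for large $n$ outside an event of probability at most $Ke^{-cn}$. For all $j\le j^*$, the empirical scores are accurate to $1/16$ at the checking objects and at the new object. Each set in (a) contains a checking object. Each $f_j$ in (b) has $W(f_j)>j^*p_n$.

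Under these conditions, $j^*$ is admitted and $W(h_{j^*})=0$. The indices in (a) are not admitted. For those in (b), $W(h_j)=W(f_j)$, so they lose to $j^*$. The indices in (c) and $j^*$ itself classify the new object correctly.

An error therefore requires $W(h_j)\le-(j-j^*)p_n$ for some $j>j^*$. With the exact teacher this is impossible. With any teacher, by (11), its probability is at most $\sum_{i\ge1}e^{-\lambda ip_n}\le Ke^{-\lambda p_n}$. The choice of $p_n$ gives the claim. ∎

**Lemma 4.** *A cover of kind 2 implies the upper bound of statement 2. A cover of kind 3 implies both upper bounds of statement 3.*

*Proof.* We first construct learners for a single rule and assume that it fits $P$. Compute $\hat v$ from $n$ objects. For $n$ further objects, denoted $X_1,\dots,X_n$, let $V$ consist of all $z\in\mathcal Y^n$ such that
$$\hat v\big((X_{t_1},\dots,X_{t_k}),(z_{t_1},\dots,z_{t_k})\big)>1/2\quad\text{for all }t_1<\dots<t_k,\ k\le m.$$
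Each projection of $V$ to at most $m$ coordinates lies in a list. Put $F=(f(X_t))_{t\le n}$. By (2) and a union bound over at most $mn^m$ tuples,
$$\Pr\{F\notin V\}\le Ke^{-cn}.\tag{12}$$

*The set $V$ for kind 3.* For each label $y$, the binary class $V_y=\{(\mathbf 1\{z_t=y\})_t:z\in V\}$ shatters no $m$ coordinates. Sauer's lemma [17] gives $|V_y|\le(n+1)^m$, so $|V|\le(n+1)^{Nm}$. In this case put $V'=V$.

*The set $V$ for kind 2.* We claim that, for $r\ge3\rho$, the set $V$ contains no $M$ vectors with pairwise distances in $(r,4r]$. Suppose it does. There are at most $4Mr$ coordinates on which these vectors do not all agree. Group these coordinates by their columns of $M$ labels, obtaining at most $N^M$ groups. From each group of size $b$, keep $\lfloor3\rho b/r\rfloor$ coordinates.

At most $12M\rho\le m$ coordinates are kept. A distance $D$ turns into a number between $3\rho D/r-N^M$ and $3\rho D/r$, which lies in $(2\rho,12\rho]$. This contradicts the definition of kind 2 and proves the claim.

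Taking a maximal subset with pairwise distances above $r$, we see that the part of $V$ in any ball of radius $2r$ is covered by $M$ balls of radius $r$. By induction, the part of $V$ within distance $3\rho2^i$ of $F$ is covered by $M^i$ balls of radius $3\rho$.

Let $V'$ be a maximal subset of $V$ with pairwise distances above $6\rho$, chosen by a fixed procedure. At most $M^i$ of its points lie within distance $3\rho2^i$ of $F$. Therefore
$$\sum_{z\in V'}e^{-\kappa d(z,F)/4}\le1+\sum_{i\ge1}M^ie^{-3\kappa\rho2^{i-1}/4}\le K.\tag{13}$$

*Estimation of $F$.* Draw independent fair bits $\sigma_1,\dots,\sigma_n$. Let $\hat z\in V'$ minimize $\sum_t\sigma_t\mathbf 1\{z_t\ne Y_t\}$, with a fixed answer if $V$ is empty. Equivalently, $\hat z$ minimizes
$$W_z=\sum_t\sigma_t\big(\mathbf 1\{z_t\ne Y_t\}-\mathbf 1\{F_t\ne Y_t\}\big).$$
Condition on all $2n$ objects, and suppose that $F\in V$. By (10), $\mathbf Ee^{-\lambda W_z}\le e^{-\kappa d(z,F)/2}$. Thus
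$$\mathbf E\exp\{\kappa d(\hat z,F)/4-\lambda W_{\hat z}\}\le\sum_{z\in V'}e^{-\kappa d(z,F)/4}.$$
Also, $\mathbf EW_{\hat z}\le\min_{z\in V'}d(z,F)$. Jensen's inequality now gives
$$\frac\kappa4\,\mathbf E\,d(\hat z,F)\le\lambda\min_{z\in V'}d(z,F)+\ln\sum_{z\in V'}e^{-\kappa d(z,F)/4}.$$
For kind 2, the minimum is at most $6\rho$, so the right side is bounded by (13). For kind 3, the right side is at most $Nm\ln(n+1)$. In view of (12), the unconditional mean of $d(\hat z,F)$ is $O(1)$ and $O(\ln n)$, respectively.

*Classification of a new object.* Put the new object in place of $X_i$, where $i$ is uniform in $\{1,\dots,n\}$. Set $\sigma_i=0$, so that its label is not needed, and answer $\hat z_i$. The error probability is
$$\frac1n\sum_i\Pr\{\hat z_i\ne F_i\mid\sigma_i=0\}\le\frac2n\,\mathbf E\,d(\hat z,F).$$
This is $O(1/n)$ for kind 2 and $O((\ln n)/n)$ for kind 3.

For kind 3 and the exact teacher, we construct a second learner from the one-inclusion theorem [14]. It states that if $U\subseteq\{0,1\}^n$ has VC dimension at most $m$, then each coordinate can be guessed from the remaining ones so that, on every vector of $U$, at most $m$ of the $n$ guesses are wrong. Insert the new object at a random position as above and apply this theorem to each $V_y$. Answer $y$ if it is the only label that receives the guess 1, and answer 1 otherwise. The error probability is at most $Nm/n+Ke^{-cn}$.

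These learners use only finitely many random choices. Replacing each answer by the most probable one makes them deterministic and at most doubles their errors.

*Selection.* Enumerate the learners obtained from all rules of the cover. Train them on $2n$ examples, obtaining classifiers $h_1,h_2,\dots$. On $n$ fresh examples, let $J$ minimize the number of disagreements of $h_j$ with the teacher plus $j$. Only $j\le n+1$ need be examined. Conditionally on the classifiers, (11) gives
$$\mathbf E\exp\{\kappa n\mu\{h_J\ne f\}-\lambda(W(h_J)+J)\}\le\sum_{j\ge1}e^{-\lambda j}\le K.$$
By Jensen's inequality and the minimality of $J$, for every fixed $j$,
$$\kappa n\,\mathbf E\mu\{h_J\ne f\}\le\lambda\big(n\,\mathbf E\mu\{h_j\ne f\}+j\big)+K.$$
Take for $j$ the appropriate learner of a rule that fits $P$. This gives the stated orders for $3n$ examples, and hence for all sample sizes. ∎

We can now finish the proof of the theorem. The upper bounds are Lemmas 3 and 4.

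Suppose there is no cover of kind 1. Then, for any $A$ and $\eta$, the collection of Lemma 1 fails to fit some $P\in\mathcal P$. A reweighting of this task satisfies (3), and it belongs to $\mathcal P$ by Assumption 1.

If (4) failed on all of $\mathcal P$ for some $A$ and $\eta>0$, then Assumption 1 and Lemma 2 would give a cover of kind 2. In the same way, the failure of statement 4 would give a cover of kind 3. So the statement whose number is the type holds. The four statements exclude one another, because the upper bounds in each contradict the lower bounds in every later one. This completes the proof of Theorem 1.

**The case of compact or convex classes with a density.**

**Assumption 2.** *The objects lie in $\mathbf R^l$, and $\mu$ has a density. There are two disjoint Borel classes $C_1,C_2$ with $\mu(C_1\cup C_2)=1$, and $f=i$ on $C_i$.*

**Theorem 2.** *Let $\mathcal P$ consist of all tasks that satisfy Assumption 2 and one of the following conditions.*

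- *(a) Both classes are compact. Then $\mathcal P$ has type 1.*
- *(b) Both classes are convex and $l=1$. Then $\mathcal P$ has type 2.*
- *(c) Both classes are convex and $l\ge2$. Then $\mathcal P$ has type 3.*
- *(d) The class $C_1$ is convex and $l\ge2$. Then $\mathcal P$ has type 4.*

**Proof.** All four families satisfy Assumption 1. We first exhibit covers.

In case (a), some finite union of rational balls contains $C_1$ and misses $C_2$. Each such union defines a classifier $h$ and a test $\mathbf 1\{y=h(x)\}$. These tests give a cover of kind 1.

In cases (b) and (c), the classes are weakly separated by a hyperplane, which has measure zero. Let $\varphi(a;x,y)$ be the indicator that some half-space induces the labels $y$ on $x$. This test fits every task, with any source. By Radon's theorem, it is of kind 3 for $m=l+2$.

For $l=1$, each list is a union of two chains, along which the Hamming distance is additive. A chain has at most six vectors with pairwise distances in $(2\rho,12\rho]$. So the test is of kind 2 for $M=13$, $\rho=2^{13}$ and $m=12M\rho$.

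To exclude covers of smaller kinds, let $\mu$ be uniform on $[0,1]^l$. The score of each rule is then a fixed function. A rule of kind 1 fits at most one classification, up to null sets. There are uncountably many different half-space classifications, so cases (b)–(d) have no cover of kind 1. This settles (b).

Let $l\ge2$. For a continuous $h:[0,1]\to[1/4,3/4]$, let $f_h$ equal 1 on the part of the cube where $x^{(2)}\le h(x^{(1)})$, and 2 elsewhere. For a fixed rule, the quantity $\mu^k\{x:v(x,f_h(x))<3/4\}$ is continuous in $h$ in the uniform metric. Hence the set of $h$ for which the rule fits $(\mu,f_h)$ is closed.

Suppose that a cover of kind 2 exists in case (c). By Baire's theorem, one rule fits all affine $h$ near some affine $h_0$ with values in $(1/4,3/4)$. Take $M$ points on the parabola $h_0(t)-\tau t^2$, $0<t<1$, with a small $\tau>0$. Let $h_i$ be its tangent at the $i$-th point, lowered slightly. The rule fits all $h_i$, and the $i$-th point is the only one of the $M$ points above $h_i$.

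So there are sets $B_1,\dots,B_M$ of positive measure such that $f_{h_i}=2$ on $B_i$ and $f_{h_i}=1$ on $B_j$ for $j\ne i$. Take $2\rho$ objects from each set, $2M\rho\le m$ in all. For almost every such tuple $x$, all vectors $f_{h_i}(x)$ belong to the list $\{y:v(x,y)>1/2\}$. Their pairwise distances equal $4\rho$, which contradicts kind 2. This settles (c).

The family (d) contains the family (c), so it has no cover of kind 1 or 2. Suppose it has a cover of kind 3. The continuous concave functions $h:[0,1]\to[1/4,3/4]$ form a complete metric space, so one rule fits all $h$ in some open ball. This ball contains a strictly concave $h_0$.

Choose $m$ short disjoint intervals. Replacing $h_0$ by its chords on any subcollection of them gives a concave function in the same ball. Each chord cuts off a cap of positive measure from $C_1$. For almost every tuple with one object in each cap, the list $\{y:v(x,y)>1/2\}$ therefore contains all $2^m$ label vectors. This contradicts kind 3 and completes the proof of Theorem 2.

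Thus, the finite convergence found in [1, 2] is one of only four behaviors allowed by an assumption that is stable under reweighting. For convex classes, it is lost for every algorithm once compactness is dropped. From dimension two on, an unreliable teacher then costs exactly a logarithmic factor.

## REFERENCES

1. Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. Proceedings of the Symposium on the Mathematical Theory of Automata, 12, pp. 615-622.
2. Norkin, V. I. (2022). On the finite convergence of the NN classification learning on mistakes. Dopov. Nac. akad. nauk Ukr., No. 1, pp. 34-38.
3. Hart, P. E. (1968). The condensed nearest neighbor rule. IEEE Transactions on Information Theory, 14, pp. 515-516.
4. Bousquet, O., Hanneke, S., Moran, S., van Handel, R. & Yehudayoff, A. (2021). A theory of universal learning. Proceedings of STOC 2021. arXiv:2011.04483.
5. Antos, A. & Lugosi, G. (1998). Strong minimax lower bounds for learning. Machine Learning, 30, pp. 31-56.
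6. Hanneke, S., Moran, S. & Zhang, Q. (2023). Universal rates for multiclass learning. arXiv:2307.02066.
7. Hanneke, S. & Moran, S. (2026). A theory of universal agnostic learning. arXiv:2601.20961.
8. Hanneke, S. & Xu, M. (2024). Universal rates of empirical risk minimization. arXiv:2412.02810.
9. Wu, C. & Santhanam, N. (2020). Prediction with eventual almost sure guarantees. arXiv:2001.03710.
10. Lu, Z. (2026). An order-theoretic characterization of consistent inductive inference. arXiv:2609.28551.
11. Massart, P. & Nédélec, É. (2006). Risk bounds for statistical learning. Annals of Statistics, 34, pp. 2326-2366.
12. Zhivotovskiy, N. & Hanneke, S. (2018). Localization of VC classes: beyond local Rademacher complexities. Theoretical Computer Science, 742, pp. 27-49.
13. Schapire, R. E. (1990). The strength of weak learnability. Machine Learning, 5, pp. 197-227.
14. Haussler, D., Littlestone, N. & Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. Information and Computation, 115, pp. 248-292.
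15. Littlestone, N. & Warmuth, M. K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.
16. Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. Annals of Statistics, 1, pp. 38-53.
17. Sauer, N. (1972). On the density of families of sets. Journal of Combinatorial Theory, Ser. A, 13, pp. 145-147.
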